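# Minimax Projected Calibration of Imperfect Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an imperfect system of differential equations can be calibrated when its parameter is defined by minimizing a weighted $L_2$ norm of the residual. The whole state is observed with Gaussian noise at $n$ uniform random points of $[0,1]^p$. Its Hölder smoothness $\beta$ is known, exceeds the order of the system, and is at least $p/4$. The weight is smooth and vanishes near the boundary. For every smooth system that is analytic in the state and the parameter, near any smooth state at which calibration is nondegenerate, the minimax rate is $n^{-\gamma}$ with
$$
\gamma=\min_{j\ge1}\frac{j(j\beta-r_j)}{2j\beta+(j-1)p}.
$$
Here $r_1=0$, and $r_2,r_3,\ldots$ are read off from an Euler–Lagrange expression. The bounds match up to constants, except at isolated values of $\beta$, where they match up to logarithms. The $\sqrt n$ rate is attainable exactly when $\beta\ge r_2+p/4$, and our estimator is efficient when the inequality is strict. Below this threshold the classical theory of quadratic functionals does not suffice, since every order $j$ determines the rate for some equation. For the eikonal equation with $1<\beta<2+p/2$, we also show that Bayesian projected calibration is polynomially suboptimal under every Gaussian prior.

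## 1 Introduction

Many computer models are solvers of differential equations. When such a model is wrong, the error often lies in the equations, for instance in a neglected force or an inaccurate constitutive law. The statistical theory of calibration has mostly placed the error in the output instead. Kennedy and O'Hagan (2001) added a discrepancy function to the output of the model. Tuo and Wu (2015) identified the calibration parameter by minimizing the $L_2$ norm of this function, and estimated it efficiently. Xie and Xu (2021) projected the draws of a Gaussian process posterior onto the model and proved a Bernstein–von Mises theorem.

In their discussion, Xie and Xu turned to an oscillator whose discrepancy $\delta$ enters the dynamics,
$$
\eta''=\theta_1\eta'+\theta_2\eta+\theta_3\eta^3+f+\delta,\tag{1.1}
$$
where $f$ is known. They proposed to define $\theta$ by minimizing $\|\delta\|_{L_2}$, and left the theory open. This definition makes sense for any system of ordinary or partial differential equations, and it is the population target of two-step, or gradient matching, estimation. We ask how well it can be estimated.

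Existing results on differential equations give sufficient conditions for the $\sqrt n$ rate. Brunel (2008) and Gugushvili and Klaassen (2012) treated first-order ordinary equations, using weights that vanish at the boundary. Bhaumik and Ghosal (2017) allowed a misspecified ordinary equation of order $m$ and required more than $2m+2$ derivatives. Atchadé and Mukherjee (2026) obtained the $\sqrt n$ rate for partial differential equations by debiasing a neural network fit. Doumèche (2026) found minimax rates under imperfect equations for a different target, the state itself.

The closest minimax results concern integral functionals of a density and its first $m$ derivatives. In one dimension, Bickel and Ritov (1988) and Birgé and Massart (1995) found the threshold $2m+1/4$, and the exponent $4(\beta-m)/(4\beta+1)$ below it. Kerkyacharian and Picard (1996) completed the upper bound for $m=0$. In this theory the obstruction is a nondegenerate quadratic term in the highest derivative. In calibration that term can cancel after integration by parts, as it does for (1.1), and terms of higher degree can then take over.

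This paper makes the following contributions. Throughout, the whole state is observed at uniform random points and has known smoothness $\beta$ greater than the order of the system. In a)–c) the weight is smooth and vanishes near the boundary.

a) **Minimax rate:** For analytic systems, under nondegeneracy conditions and for $\beta\ge p/4$, we find the minimax exponent for any number of variables, states and equations (Theorem 1). The upper bound needs neither analyticity nor $\beta\ge p/4$.

b) **Efficiency:** In the same setting, the $\sqrt n$ rate is attainable if and only if the state has at least $p/4$ more derivatives than appear in the influence function. Above this threshold our estimator is efficient (Corollary 1 and Theorem 2). For (1.1) the threshold is $9/4$, whereas the condition of Bhaumik and Ghosal asks for more than six derivatives.

c) **Higher-order regimes:** The rate can have several elbows. The equation $\det\nabla\eta=\theta$ in three dimensions has a cubic, a quadratic and a parametric regime, and every degree is decisive for some equation (Section 4).

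d) **Limits of the original proposal:** Without a weight, the rate for (1.1) is $n^{-(\beta-1)/(2\beta+1)}$ near nondegenerate states, so it is never parametric (Proposition 1). For the eikonal equation with $1<\beta<2+p/2$, no Gaussian prior gives a rate-optimal projected posterior (Theorem 3).

Two of our tools are borrowed. Taylor expansion around a pilot estimate, with truncated unbiased estimates of the successive terms, appears in the papers on integral functionals above and, with hyperbolic truncation, in Robins et al. (2008). Moment matching and the resolutions $K_j$ used below appear in the work of Lepski, Nemirovski and Spokoiny (1999) on $L_r$ norms. What is new, to our knowledge, is the sequence $(r_j)$, which accounts for all cancellations at once, and the proof that it determines the rate.

Section 2 formulates the problem and defines the estimator. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the Appendix.

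## 2 Problem Formulation

### 2.1 Background

Let $\Omega=[0,1]^p$, and let $\eta_0:\Omega\to\mathbb R^d$ be the physical system. The data $\mathcal D_n$ are
$$
y_i=\eta_0(x_i)+e_i,\qquad i=1,\ldots,n,
$$
where the $x_i$ are uniform on $\Omega$, the $e_i$ are $\mathrm N(0,\sigma^2I_d)$, and all are independent.

For a component $a\le d$ and a multi-index $\alpha$, write $\nu=(a,\alpha)$, $|\nu|=|\alpha|$ and $D^\nu\eta=D^\alpha\eta_a$. The $m$-jet of $\eta$ is $J^m\eta=(D^\nu\eta)_{|\nu|\le m}$, and $u=(u_\nu)$ denotes the corresponding variables. The computer model is a system of equations $F(x,J^m\eta,\theta)=0$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. Given a weight $w\ge0$ with $\int w=1$, define
$$
L(\eta,\theta)=\int_\Omega w\,\|F(x,J^m\eta,\theta)\|^2\,\mathrm dx,\qquad
\theta^*_\eta=\arg\min_{\theta\in\Theta}L(\eta,\theta).\tag{2.1}
$$
The target is $\theta_0^*=\theta^*_{\eta_0}$. Except in Proposition 1, we assume the following.

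- **A1** The function $F$ is infinitely differentiable in all of its arguments, and $w\in C_c^\infty((0,1)^p)$.

The estimating function is $S=\partial L/\partial\theta=\int\Lambda(x,J^m\eta,\theta)\,\mathrm dx$, where $\Lambda=2w(\partial F/\partial\theta)^{\mathrm T}F$. Its Euler–Lagrange expression is the $q\times d$ matrix $E(x,J^{2m}\eta,\theta)$ with $a$th column
$$
\sum_{|\alpha|\le m}(-D)^\alpha\Big[\frac{\partial\Lambda}{\partial u_{(a,\alpha)}}(x,J^m\eta,\theta)\Big].
$$
Let $S^{(j)}$ be the $j$th derivative of $S$ in $\eta$, a symmetric $j$-linear form. For smooth functions, integration by parts gives $S^{(1)}[g]=\int Eg$. Differentiating $j-1$ more times gives
$$
S^{(j)}(\eta,\theta)[g_1,\ldots,g_j]=\sum_{\nu_2,\ldots,\nu_j}\int_\Omega(\partial_{\nu_2}\cdots\partial_{\nu_j}E)\;g_1\prod_{l=2}^jD^{\nu_l}g_l\,\mathrm dx,\tag{2.2}
$$
where $\partial_\nu=\partial/\partial u_\nu$. No derivative falls on $g_1$, and by symmetry any argument may be put in that position.

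Call $(\nu_2,\ldots,\nu_j)$ *active* if $\partial_{\nu_2}\cdots\partial_{\nu_j}E$ is not identically zero as a function of $(x,u,\theta)$. The *orders* of the calibration problem are $r_1=0$ and
$$
r_j=\max\{|\nu_2|+\cdots+|\nu_j|:(\nu_2,\ldots,\nu_j)\text{ is active}\},\qquad j\ge2,\tag{2.3}
$$
with $\max\emptyset=-\infty$. In particular, $r_2$ is the order of the highest derivative of $\eta$ that occurs in $E$.

### 2.2 Corrected Projected Calibration

Fix $\beta>m$ and set
$$
R=n^{1/(2\beta+p)},\qquad R_t=2^tR,\qquad N=\Big\lfloor\frac{\beta+p/2}{\beta-m}\Big\rfloor .
$$
Let $\varphi$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put $\varphi_R=R^p\varphi(R\,\cdot)$, $\psi_0=\varphi_R$, and $\psi_t=\varphi_{R_t}-\varphi_{R_{t-1}}$ for $t\ge1$.

Split the sample into folds $I_0,\ldots,I_N$ of size $n'=\lfloor n/(N+1)\rfloor$. The first fold gives a pilot estimate. Each of the others estimates the error of the pilot, one frequency band at a time:
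$$
\bar\eta(x)=\frac1{n'}\sum_{i\in I_0}y_i\,\varphi_R(x-x_i),\qquad
\widehat h^{\,l}_t(x)=\frac1{n'}\sum_{i\in I_l}\{y_i-\bar\eta(x_i)\}\,\psi_t(x-x_i).
$$
We retain the combinations of bands in
$$
\mathcal T_j=\Big\{t\in\mathbb N_0^j:(2\beta+p)\sum_lt_l-p\max_lt_l\le p\log_2R\Big\},
$$
and define
$$
\begin{aligned}
\widehat S_0(\theta)={}&S(\bar\eta,\theta)+\frac1{n'}\sum_{i\in I_1}E(x_i,J^{2m}\bar\eta(x_i),\theta)\{y_i-\bar\eta(x_i)\}\\
&+\sum_{j=2}^N\frac1{j!}\sum_{t\in\mathcal T_j}S^{(j)}(\bar\eta,\theta)\big[\widehat h^{\,1}_{t_1},\ldots,\widehat h^{\,j}_{t_j}\big].
\end{aligned}\tag{2.4}
$$
Let $\widehat S$ be the average of (2.4) over the $N+1$ cyclic shifts of the folds. The *corrected projected calibration estimate* $\widehat\theta$ is a measurable minimizer of $\|\widehat S(\theta)\|$ over $\{\theta\in\Theta:\|\theta-\theta^*_{\bar\eta}\|\le1/\log n\}$. The construction uses $\beta$, but it uses neither $\sigma$ nor the orders $r_j$.

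## 3 Theoretical Properties

Let $\mathfrak C_\beta$ be the Hölder space on $\Omega$. If $\underline\beta$ is the largest integer strictly below $\beta$, its elements have $\underline\beta$ bounded derivatives, the last of which are Hölder of order $\beta-\underline\beta$. Let $\mathcal F$ be a closed ball in $\mathfrak C_\beta$, with any center and any positive radius. Whenever they are defined, write
$$
V_\eta=\frac{\partial S}{\partial\theta^{\mathrm T}}(\eta,\theta^*_\eta),\qquad E_\eta(x)=E(x,J^{2m}\eta(x),\theta^*_\eta),\qquad W_\eta=\int_\Omega E_\eta E_\eta^{\mathrm T}\,\mathrm dx.
$$
Only derivatives of order at most $r_2$ enter $E_\eta$. We use the following further conditions.

- **A2** For every $\eta\in\mathcal F$, the minimizer $\theta^*_\eta$ is unique and interior to $\Theta$, and $V_\eta$ is positive definite.
- **A3** For each $x$, the function $F$ and all its derivatives in $x$ are real analytic in $(u,\theta)$ on the whole space.
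- **A4** The interior of $\mathcal F$ contains a smooth function $\eta_*$ for which $W_{\eta_*}$ is nonsingular.

If the requirement in A2 holds at one function, it holds on a small ball around that function. Condition A3 covers all equations that are polynomial in $(u,\theta)$ with smooth coefficients. Conditions A3 and A4 are used only for the lower bound.

**Lemma 1 (Orders).** *Assume A1. Subtuples and rearrangements of active tuples are active. Moreover, $r_j\le jm$ and $r_j\le(j-1)r_2$ for $j\ge2$. For $j\ge1$, when $\theta$ and the jet variables of order at most $m$ stay bounded,*
$$
\|\partial_{\nu_2}\cdots\partial_{\nu_j}E\|\lesssim\sum\prod_{l=j+1}^k|u_{\nu_l}|.\tag{3.1}
$$
*The sum is over the active extensions $(\nu_2,\ldots,\nu_k)$ with $j\le k\le j+m$, and the empty tuple counts as active.*

*Proof.* Derivatives of the zero function vanish. This gives the first claim, and hence $r_j\le(j-1)r_2$.

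By the chain rule, $E$ is a polynomial in the variables $u_\nu$ with $|\nu|>m$, with coefficients that are smooth in the remaining variables. Each differentiation in $x$ raises the total excess $\sum(|\nu|-m)$ of a monomial by at most one. Every monomial of $E$ therefore has total excess at most $m$, which gives $r_j\le(j-1)m+m$.

Finally, $\partial_{\nu_2}\cdots\partial_{\nu_j}E$ is a polynomial of the same kind. Each of its monomials with a nonzero coefficient defines an active extension. ∎

For $j\ge1$ define
$$
K_j=n^{j/\{2j\beta+(j-1)p\}},\qquad\gamma_j=\frac{j(j\beta-r_j)}{2j\beta+(j-1)p},
$$
so that $n^{-\gamma_j}=K_j^{r_j-j\beta}$ and $\gamma_1=1/2$. By Lemma 1, $\gamma_j\ge j(\beta-m)/(2\beta+p)$, which tends to infinity. Let
$$
\rho_n=\max_{j\ge2}n^{-\gamma_j},
$$
and let $\iota$ be the number of indices $j\ge2$ that attain this maximum. If $\rho_n=0$, put $\iota=1$. Two finite exponents agree for at most two values of $\beta$, so $\iota=1$ outside a discrete subset of $(m,\infty)$.

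The following theorem is our main result.

**Theorem 1 (Minimax Rate).** *Let $\beta>m$, and assume A1 and A2.*

*(a) The corrected projected calibration estimate satisfies*
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\eta_0\in\mathcal F}\mathbb P_0\Big(\|\widehat\theta-\theta^*_0\|>M\{n^{-1/2}+\rho_n(\log n)^{\iota-1}\}\Big)=0.
$$

*(b) If A3 and A4 also hold and $\beta\ge p/4$, then for some $c>0$,*
$$
\liminf_{n\to\infty}\inf_{\widetilde\theta}\sup_{\eta_0\in\mathcal F}\mathbb P_0\Big(\|\widetilde\theta-\theta^*_0\|>c\{n^{-1/2}+\rho_n\}\Big)\ge\frac14,
$$
*where the infimum is over all estimators.*

The ball $\mathcal F$ may be arbitrarily small, and $\eta_*$ may solve the equations exactly. The slower rates therefore do not require a badly wrong model.

**Remark 1 (Integral functionals).** For $F=G(x,J^m\eta)-\theta$ and a large interval $\Theta$, we have $\theta^*_\eta=\int wG(x,J^m\eta)$. Theorem 1 thus also gives the minimax rate for weighted analytic integral functionals of a regression function and its derivatives. No nondegeneracy of the second variation is required.

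**Remark 2 (The condition $\beta\ge p/4$).** This condition is automatic if $p\le4m$, and so for every system of positive order in at most four variables. It cannot simply be dropped. For $F=\eta^2-\theta$ we have $r_2=0$, yet $n^{-1}\sum_iw(x_i)(y_i^2-\sigma^2)$ is $\sqrt n$-consistent for every $\beta$.

For $j\ge2$, rearranging the definition of $\gamma_j$ gives
$$
\gamma_j\ge\frac12\iff\beta\ge\frac{r_j}{j-1}+\frac p{2j},\tag{3.2}
$$
and likewise with strict inequalities. If $r_2$ is finite, Lemma 1 shows that the bound on the right is largest at $j=2$ and only there. This proves the following.

**Corollary 1 ($\sqrt n$-Consistency).** *Assume A1–A4, $\beta>m$ and $\beta\ge p/4$. An estimator that is $\sqrt n$-consistent uniformly over $\mathcal F$ exists if and only if $\beta\ge r_2+p/4$.*

Above the threshold, the usual uncertainty quantification is available.

**Theorem 2 (Asymptotic Normality).** *Assume A1, A2 and $\beta>\max(m,r_2+p/4)$. For every $\eta_0\in\mathcal F$,*
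$$
\sqrt n(\widehat\theta-\theta_0^*)=-V_{\eta_0}^{-1}\frac1{\sqrt n}\sum_{i=1}^nE_{\eta_0}(x_i)e_i+o_{\mathbb P_0}(1).
$$
*The limiting covariance matrix $\sigma^2V_{\eta_0}^{-1}W_{\eta_0}V_{\eta_0}^{-1}$ is the semiparametric efficiency bound. Replacing $\eta_0$ by $\bar\eta$ estimates it consistently.*

For an additive discrepancy, $F=\eta-y^s(x,\theta)$, we get $E=-2w\,\partial y^s/\partial\theta$. This does not involve $\eta$, so $\rho_n=0$, and Theorem 2 gives the weighted form of the covariance matrix of Tuo and Wu (2015).

In that additive case Xie and Xu showed that projecting a Matérn posterior is efficient. For a discrepancy inside the equation, every Gaussian prior can fail.

**Theorem 3 (Gaussian Priors).** *Let $d=1$ and $F=\|\nabla\eta\|^2-\theta$, with $w$ as in A1. Let $\beta>1$, let $\mathcal F$ be the unit ball of $\mathfrak C_\beta$, and let $\Theta=[-1,p+1]$. There is $c>0$ with the following property. For any Gaussian priors $\Pi_n$ on $C^1(\Omega)$, which may depend on the design but not on the responses,*
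$$
\liminf_{n\to\infty}\sup_{\eta_0\in\mathcal F}\mathbb E_0\,\Pi_n\Big(|\theta^*_\eta-\theta^*_0|>c\,n^{-2(\beta-1)/(2\beta+p)}\,\Big|\,\mathcal D_n\Big)\ge\frac1{10}.
$$

Here $E=4\operatorname{div}(w\nabla\eta)$, so $\widehat\theta$ attains the exponent $\min\{1/2,\,4(\beta-1)/(4\beta+p)\}$. The exponent in Theorem 3 is strictly smaller whenever $\beta<2+p/2$.

## 4 Examples

The rates quoted from Theorem 1 in this section hold under A1–A4, with $\beta>m$ and $\beta\ge p/4$.

### 4.1 The Cubic Oscillator

Consider (1.1) with smooth $f$. After integration by parts, each component of $\Lambda$ is a polynomial of degree at most two in $\eta'$, with coefficients depending on $(x,\eta,\theta)$. Hence $E$ is a combination of $\eta''$, $(\eta')^2$, $\eta'$ and $1$ with such coefficients, and $r_j\le2$ for all $j$. The second component of $E$ contains $-4w\eta''$, so $r_2=2$.

By (3.2), the orders $j\ge3$ play no role for $\beta>2$. The rate is $n^{-4(\beta-1)/(4\beta+1)}$ for $2<\beta<9/4$, and $n^{-1/2}$ for $\beta\ge9/4$.

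Xie and Xu used no weight. Their parameter is $\theta^*_\eta=G_\eta^{-1}b_\eta$, where
$$
v_\eta=(\eta',\eta,\eta^3)^{\mathrm T},\qquad G_\eta=\int_0^1v_\eta v_\eta^{\mathrm T},\qquad b_\eta=\int_0^1v_\eta(\eta''-f).
$$

**Proposition 1 (No Weight).** *Let $\beta>2$ and $\eta_*\in\mathfrak C_\beta$. Suppose that $G_{\eta_*}$ is nonsingular and $v_{\eta_*}(1)\ne0$. Over every sufficiently small ball of $\mathfrak C_\beta$ centered at $\eta_*$, the minimax rate for $G_\eta^{-1}b_\eta$ is $n^{-(\beta-1)/(2\beta+1)}$.*

### 4.2 Equations Governed by the Quadratic Term

Suppose that $r_2=2m$. Lemma 1 gives $\gamma_j\ge(\beta-m)/\{2\beta/j+(j-1)p/j^2\}$, with equality at $j=2$, and this bound increases strictly for $j\ge2$. Hence $\rho_n=n^{-4(\beta-m)/(4\beta+p)}$, which is the rate of Birgé and Massart.

An instance is the viscosity $\theta$ in the three-dimensional Navier–Stokes equations, with the velocity $U$ and the pressure both observed. Here $p=4$, and $E$ contains $4\theta w\Delta^2U$, so $r_2=4$. The rate is $n^{-(\beta-2)/(\beta+1)}$ for $2<\beta<5$, and it is parametric for $\beta\ge5$.

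For systems, $r_2$ can be odd. The rotation $\eta_1'=-\theta\eta_2$, $\eta_2'=\theta\eta_1$ has $\Lambda=2w(\eta_1'\eta_2-\eta_2'\eta_1+\theta\|\eta\|^2)$, so $E$ is linear in $\eta$ and $r_2=1$. The rate is $n^{-(4\beta-2)/(4\beta+1)}$ for $1<\beta<5/4$.

### 4.3 Equations Governed by Higher Terms

Let $\eta:\Omega\to\mathbb R^p$ be a deformation, modeled as having a constant volume ratio, so that $F=\det\nabla\eta-\theta$. The determinant is a null Lagrangian (see Ball, Currie and Olver, 1981), because the rows of the cofactor matrix are divergence free. Therefore
$$
E^{\mathrm T}=2\operatorname{cof}(\nabla\eta)\nabla w.
$$
It follows that $r_j=j-1$ for $j\le p$, and $r_j=-\infty$ for $j>p$. Table 1 gives the result for $p=3$.

**Table 1.** Minimax exponent for $\det\nabla\eta=\theta$ in three dimensions, with $\beta_0=(3+\sqrt{41})/8$. At $\beta=\beta_0$ the upper bound has an extra factor $\log n$.

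| Smoothness | Decisive order $j$ | Exponent |
|---|---|---|
| $1<\beta\le\beta_0$ | 3 | $(3\beta-2)/(2\beta+2)$ |
| $\beta_0\le\beta\le7/4$ | 2 | $(4\beta-2)/(4\beta+3)$ |
| $\beta\ge7/4$ | 1 | $1/2$ |

Every order can be decisive. Given $p\ge2$, take an integer $m\ge p/4$, put $v=\partial_{x_1}^{m-1}\eta$, and let $F=\det\nabla v-\theta$. Then $E^{\mathrm T}=\pm2\partial_{x_1}^{m-1}\{\operatorname{cof}(\nabla v)\nabla w\}$. Hence $r_j\le jm-1$ for $2\le j\le p$, with equality at $j=p$, and $r_j=-\infty$ for $j>p$.

At $\beta=m$ we get $\gamma_j\ge j/\{2jm+(j-1)p\}$, with equality at $j=p$. This bound decreases strictly in $j$. For $\beta$ slightly above $m$, the rate is therefore determined by the order $p$ alone.

## 5 Conclusion and Discussion

When the discrepancy enters the equations, the difficulty of calibration is governed by the Euler–Lagrange expression of the estimating function. Under the conditions of Theorem 1, its differential order decides whether the $\sqrt n$ rate is attainable. The joint orders of its variables decide the rate otherwise. One construction attains these rates for all smooth systems.

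Several questions are not settled here. The estimator uses the smoothness $\beta$ and the uniform design, and it needs every component of the state to be observed. We do not know whether the logarithm at a tie between two higher orders is necessary. Proposition 1 shows that weights reaching the boundary create further obstructions, which we have not classified for general systems. Finally, the estimator is not Bayesian, and Theorem 3 does not cover hierarchical priors.

# APPENDIX

## A Auxiliary Results

Constants are uniform over $\eta_0\in\mathcal F$, the constant $c>0$ may change from line to line, and $n$ is large. For a random vector $Z$, write $\|Z\|_s=(\mathbb E_0\|Z\|^s)^{1/s}$. Let $\Omega_1\subset(0,1)^p$ be a closed cube whose interior contains $\Omega_0=\operatorname{supp}w$. Put $h=\eta_0-\bar\eta$ and $h_t=\psi_t*h$.

**Lemma 2.** *For every $s\ge2$ and every $\alpha$, uniformly in $x$ and $t$,*
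$$
\|D^\alpha\bar\eta(x)\|_s\lesssim R^{(|\alpha|-\beta)_+}\ \text{ on }\Omega_1,\qquad\|D^\alpha h_t(x)\|_s\lesssim R_t^{|\alpha|-\beta}\ \text{ on }\Omega_0.
$$
*If $|\alpha|<\beta$, then $\|D^\alpha h(x)\|_s\lesssim R^{|\alpha|-\beta}$ on $\Omega_1$. For some $c>0$, the event*
$$
\mathcal G=\Big\{\max_{|\alpha|<\beta}\sup_{\Omega_1}\|D^\alpha h\|\le n^{-c}\Big\}
$$
*has probability tending to one, uniformly over $\mathcal F$.*

*Proof.* On $\Omega_1$ we have $\mathbb E_0\bar\eta=\varphi_R*\eta_0$. Subtracting the Taylor polynomial of $\eta_0$ at $x$ gives
$$
D^\alpha(\varphi_R*\eta_0)(x)=D^\alpha\eta_0(x)\,1\{|\alpha|<\beta\}+O(R^{|\alpha|-\beta}).
$$
Let $\zeta=\bar\eta-\mathbb E_0\bar\eta$. Since $R^p/n=R^{-2\beta}$, Rosenthal's inequality gives
$$
\|D^\alpha\zeta(x)\|_s\lesssim R^{|\alpha|}\{(R^p/n)^{1/2}+(R^p/n)^{1-1/s}\}\lesssim R^{|\alpha|-\beta}.
$$
This proves the bounds for $\bar\eta$ and $h$. The bound for $h_0$ follows by Minkowski's inequality.

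For $t\ge1$, the kernel $D^\alpha\psi_t$ annihilates polynomials of degree at most $\ell=\lceil\beta\rceil$. Its convolution with $\eta_0$ is therefore $O(R_t^{|\alpha|-\beta})$. By Taylor's formula with integral remainder, its convolution with $\bar\eta$ has $\|\cdot\|_s$ norm $\lesssim R_t^{|\alpha|-\ell}R^{\ell-\beta}\le R_t^{|\alpha|-\beta}$.

Finally, for $s>p$, the Sobolev inequality on cubes of side about $1/R$ gives
$$
\sup_{\Omega_1}|g|^s\lesssim R^p\int_{\Omega_1}(|g|^s+R^{-s}\|\nabla g\|^s).
$$
Hence $\sup_{\Omega_1}\|D^\alpha\zeta\|$ has $\|\cdot\|_s$ norm $\lesssim R^{p/s+|\alpha|-\beta}$. Take $s$ large and apply Markov's inequality. ∎

Put $\omega_i=i\beta+(i-1)p/2$. Then
$$
(K_i/R)^{\omega_i}=R^{p/2},
$$
and $K_1>K_2>\cdots>R$, each ratio being a positive power of $n$. If $k\ge2$ and $k\beta-r_k\le b\le k\beta$, then $b<\omega_k$, and so
$$
R^{-b-p/2}=K_k^{-b}(K_k/R)^{b-\omega_k}\le n^{-c}\rho_n.\tag{A.1}
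$$

The next lemma shows that interactions between different frequencies never cost more than interactions at a single frequency.

**Lemma 3.** *Let $2\le j\le k$, let $(\nu_2,\ldots,\nu_k)$ be active, and put $|\nu_1|=0$. For integers $t_1\ge\cdots\ge t_j\ge0$, with $t_l=0$ for $l>j$, define*
$$
B(t)=\prod_{l=1}^kR_{t_l}^{|\nu_l|-\beta},\qquad\kappa(t)=R_{t_1}^{-p/2}\prod_{l=1}^j2^{(\beta+p/2)t_l}.
$$
*Then $\sum_tB(t)\min\{1,\kappa(t)\}\lesssim\rho_n(\log n)^{\iota-1}$.*

*Proof.* Let $b_i=i\beta-\sum_{l\le i}|\nu_l|$. By Lemma 1, $0<i\beta-r_i\le b_i\le i\beta$. For $i\le j$ define
$$
z_i=\frac{t_i-t_{i+1}}{\log_2(K_i/R)}\ge0,\qquad|z|=\sum_{i\le j}z_i.
$$
Summation by parts gives
$$
B(t)=R^{-b_k}\prod_{i\le j}(K_i/R)^{-b_iz_i},\qquad\kappa(t)=R^{(|z|-1)p/2}.
$$
Put $U_0=R^{-b_k-p/2}$ and $U_i=R^{-b_k}(K_i/R)^{-b_i}$. Then
$$
B\kappa=U_0^{1-|z|}\prod_iU_i^{z_i}\quad\text{if }|z|\le1,\qquad
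B\le n^{-c(|z|-1)}\prod_iU_i^{z_i/|z|}\quad\text{if }|z|>1.\tag{A.2}
$$

We now bound the $U_i$. Since $b_1=\omega_1$, we have $U_1=U_0$, and $U_0\le n^{-c}\rho_n$ by (A.1). For $i\ge2$ there are two cases.

- If $b_k\ge b_i$, then $U_i\le K_i^{-b_i}\le n^{-\gamma_i}$.
- If $b_k<b_i$, then $k>i$, and $U_i\le K_i^{-b_k}\le n^{-c}K_k^{-b_k}\le n^{-c}\rho_n$.

Let $\mathcal I$ be the set of the $\iota$ indices that attain $\rho_n$. We have shown that $U_i\le\rho_n$ for all $i$, and $U_i\le n^{-c}\rho_n$ for $i\notin\mathcal I$.

Write $z'=\sum_{i\notin\mathcal I}z_i$. If $|z|>1$, then $z'\le z'/|z|+|z|-1$. In both cases of (A.2), therefore,
$$
B\min(1,\kappa)\le\rho_n\,n^{-c(z'+|1-|z||)}.
$$
The points $z$ lie on a lattice with mesh of order $1/\log n$. Fix the coordinates outside $\mathcal I$. The number of points whose other coordinates have sum in $[a,a+1/\log n)$ is $\lesssim(1+a\log n)^{\iota-1}$. Summing $n^{-c|1-|z||}$ over these points thus gives $O((\log n)^{\iota-1})$. The remaining sum of $n^{-cz'}$ is a product of bounded geometric series. ∎

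**Lemma 4.** *Let $1\le j\le N$. There are probability laws $\pi_+$ and $\pi_-$ on $[-1,1]$ whose moments of order at most $N$ agree, except for the $j$th, which differ. For all $\lambda\ge0$, the squared Hellinger distance between the mixtures $\int\mathrm N(\lambda z,1)\,\pi_\pm(\mathrm dz)$ is $\lesssim\lambda^{2j}$.*

*Proof.* Choose a polynomial $P$ with $|P|\le1$ on $[-1,1]$ that is orthogonal there to $z^i$ for $0\le i\le N$, $i\ne j$, but not to $z^j$. Take the densities $(1\pm P)/2$.

Let $f_\pm$ be the mixture densities and $f_0$ the standard normal density. For $\lambda\le1$, expanding $\exp(\lambda zy-\lambda^2z^2/2)$ in $\lambda z$ gives
$$
|f_+-f_-|(y)\lesssim\lambda^j(1+|y|)^je^{|y|}f_0(y).
$$
Also $f_-(y)\ge e^{-|y|-1/2}f_0(y)$. Hence $\int(f_+-f_-)^2/f_-\lesssim\lambda^{2j}$, and this integral bounds the squared Hellinger distance. For $\lambda>1$ the claim is trivial. ∎

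Finally, $\mathcal F$ is compact in $C^m(\Omega)$. By A2 and continuity, there is $c>0$ such that for all $\eta\in\mathcal F$ and $\theta\in\Theta$,
$$
\begin{gathered}
L(\eta,\theta)-L(\eta,\theta_\eta^*)\ge c\|\theta-\theta^*_\eta\|^2,\\
\|S(\eta,\theta)\|\asymp\|\theta-\theta^*_\eta\|\quad\text{if }\|\theta-\theta^*_\eta\|\le c.
\end{gathered}\tag{A.3}
$$

## B Proofs of Theorem 1(a) and Theorem 2

Fix $\theta$ in a cube $\Theta'\supset\Theta$ and omit it from the notation. The bounds below are uniform in $\theta$. Write $\bar E(x)=E(x,J^{2m}\bar\eta(x),\theta)$.

**Step 1: Expansion.** On $\mathcal G$, Taylor's formula for $\Lambda$ gives
$$
S(\eta_0)=\sum_{j=0}^N\frac1{j!}S^{(j)}(\bar\eta)[h,\ldots,h]+O\Big(\int_{\Omega_0}\|J^mh\|^{N+1}\Big).
$$
By Lemma 2 and the choice of $N$, the remainder has $\|\cdot\|_2$ norm $\lesssim R^{-(N+1)(\beta-m)}=o(n^{-1/2})$. Moreover, $\sum_th_t$ converges absolutely to $h$ in $C^m$ on $\Omega_0$. Up to the remainder, then, $\widehat S_0-S(\eta_0)$ equals $\sum_{j=1}^N\Delta_j/j!$, where
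$$
\Delta_1=\frac1{n'}\sum_{i\in I_1}\bar E(x_i)\{e_i+h(x_i)\}-\int\bar Eh
$$
and, for $j\ge2$,
$$
\Delta_j=\sum_{t\in\mathcal T_j}(\widehat A_t-A_t)-\sum_{t\notin\mathcal T_j}A_t.
$$
Here $A_t=S^{(j)}(\bar\eta)[h_{t_1},\ldots,h_{t_j}]$, and $\widehat A_t$ is the corresponding term of (2.4). The folds are independent and the design is uniform, so $A_t$ is the conditional mean of $\widehat A_t$ given the fold $I_0$.

**Step 2: Size of one term.** By symmetry we may assume that $t_1\ge\cdots\ge t_j$. Then $t\in\mathcal T_j$ exactly when $\kappa(t)\le1$. Apply (2.2) with the highest frequency in the first position. Each coordinate of $A_t$ becomes a finite sum of integrals
$$
\int_{\Omega_0}a(x)\prod_{l=1}^j\mu_l(x)\,\mathrm dx,\qquad\mu_l=D^{\nu_l}h_{t_l},\quad|\nu_1|=0,\tag{B.1}
$$
where $a$ is an entry of $\partial_{\nu_2}\cdots\partial_{\nu_j}E$ evaluated at $\bar\eta$. By (3.1), Lemma 2 and Hölder's inequality, for every $s$,
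$$
\|1_{\mathcal G}\,a(x)\|_s\lesssim\max\prod_{l=j+1}^kR^{|\nu_l|-\beta}.\tag{B.2}
$$
The maximum is over active extensions with $k\le j+m$. To obtain this form we deleted the factors with $|\nu_l|\le\beta$. Such factors have bounded moments, and deleting them leaves the extension active.

Let $B(t)$ be as in Lemma 3 for a maximizing extension. By Lemma 2 and Hölder's inequality, the integral (B.1) multiplied by $1_{\mathcal G}$ has $\|\cdot\|_2$ norm $\lesssim B(t)$.

**Step 3: Variance of one term.** In $\widehat A_t$, the functions $\mu_l$ of (B.1) are replaced by random fields that are conditionally independent given $I_0$, with means $\mu_l$. On $\mathcal G$ their covariance functions satisfy
$$
|C_l(x,x')|\lesssim\frac{R_{t_l}^{2|\nu_l|+p}}n\,1\{\|x-x'\|\le4/R_{t_l}\}+\frac{|\mu_l(x)\mu_l(x')|}n.\tag{B.3}
$$
The conditional variance of the estimate of (B.1) is
$$
\sum_{\emptyset\ne H\subset\{1,\ldots,j\}}\iint a(x)a(x')\prod_{l\in H}C_l(x,x')\prod_{l\notin H}\mu_l(x)\mu_l(x')\,\mathrm dx\,\mathrm dx'.
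$$
Insert (B.3), expand the product, multiply by $1_{\mathcal G}$, and take expectations as in Step 2. In a given term, let $H'$ be the set of indices at which the first part of (B.3) is used.

If $H'$ is empty, the term is $\lesssim B(t)^2/n\le B(t)^2\kappa(t)^2$. Otherwise let $l_0=\min H'$. The integrand vanishes outside a set of measure $\lesssim R_{t_{l_0}}^{-p}$, so the term is at most a constant times
$$
B(t)^2\,\frac{R_{t_{l_0}}^{2\beta}}n\prod_{l\in H'\setminus\{l_0\}}\frac{R_{t_l}^{2\beta+p}}n
\le B(t)^2\,\frac{R_{t_1}^{2\beta}}n\prod_{l=2}^j\frac{R_{t_l}^{2\beta+p}}n=B(t)^2\kappa(t)^2.
$$
Here we used $R_t^{2\beta+p}/n=2^{(2\beta+p)t}\ge1$.

Thus a retained term costs $B\kappa$, and a discarded term costs $B$. The triangle inequality and Lemma 3 yield
$$
\|1_{\mathcal G}\Delta_j\|_2\lesssim\rho_n(\log n)^{\iota-1},\qquad2\le j\le N.\tag{B.4}
$$
The term $\Delta_1$ is a centered average given $I_0$. Apply (B.2) with $j=1$, and note that $n^{-1/2}=R^{-\beta-p/2}$. With $b_k$ as in the proof of Lemma 3, (A.1) gives
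$$
\|1_{\mathcal G}\Delta_1\|_2\lesssim n^{-1/2}+\max_{k\ge2}R^{-b_k-p/2}\lesssim n^{-1/2}+\rho_n.
$$

**Step 4: From $S$ to $\theta$.** The estimate (2.4) is linear in $\Lambda$, and differentiation in $\theta$ creates no new active tuples. Steps 1–3 therefore apply to every derivative of $\widehat S_0-S(\eta_0,\cdot)$ in $\theta$. They also apply to each cyclic shift of the folds. The Sobolev inequality
$$
\sup_{\Theta'}|g|\lesssim\sum_{|\tau|\le q}\int_{\Theta'}|\partial_\theta^\tau g|\tag{B.5}
$$
now shows that, uniformly over $\mathcal F$,
$$
\epsilon_n:=\sup_{\theta\in\Theta}\|\widehat S(\theta)-S(\eta_0,\theta)\|=O_{\mathbb P_0}\{n^{-1/2}+\rho_n(\log n)^{\iota-1}\}.
$$
On $\mathcal G$, the first part of (A.3) gives $\|\theta^*_{\bar\eta}-\theta^*_0\|\lesssim n^{-c}$. Hence $\theta_0^*$ belongs to the set over which $\|\widehat S\|$ is minimized, and $\|\widehat\theta-\theta_0^*\|\le2/\log n$. Since $S(\eta_0,\theta^*_0)=0$, we get $\|S(\eta_0,\widehat\theta)\|\le2\epsilon_n$. The second part of (A.3) proves Theorem 1(a). ∎

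**Proof of Theorem 2.** By (3.2) and Lemma 1, the bound (B.4) is now $o(n^{-1/2})$. Let $E_{0,\theta}(x)$ denote $E$ evaluated at $\eta_0$ and $\theta$. Since $r_2<\beta$, on $\mathcal G$ we have $\bar E-E_{0,\theta}=O(n^{-c})$ uniformly. Thus
$$
\Delta_1-\frac1{n'}\sum_{i\in I_1}E_{0,\theta}(x_i)e_i
$$
has conditional mean zero and conditional variance $o(1/n)$ on $\mathcal G$. The same holds for its derivatives in $\theta$. Averaging over the cyclic shifts and using (B.5), we obtain, uniformly in $\theta$,
$$
\widehat S(\theta)=S(\eta_0,\theta)+Z_n(\theta)+o_{\mathbb P_0}(n^{-1/2}),\qquad Z_n(\theta)=\frac1n\sum_{i=1}^nE_{0,\theta}(x_i)e_i.
$$
By (B.5) again, $\sup_\theta\|\partial_\theta Z_n\|=O_{\mathbb P_0}(n^{-1/2})$. At any point within $O_{\mathbb P_0}(n^{-1/2})$ of $\theta_0^*$, therefore,
$$
\widehat S(\theta)=V_{\eta_0}(\theta-\theta_0^*)+Z_n(\theta_0^*)+o_{\mathbb P_0}(n^{-1/2}).
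$$
Evaluating this at $\theta_0^*-V_{\eta_0}^{-1}Z_n(\theta^*_0)$ shows that the minimum of $\|\widehat S\|$ is $o_{\mathbb P_0}(n^{-1/2})$. Evaluating it at $\widehat\theta$, as Theorem 1(a) permits, gives the expansion.

Along a submodel $\eta_0+sg$ with $g$ smooth, the score is $g(x)^{\mathrm T}e/\sigma^2$, and the derivative of $\theta^*_\eta$ is $-V_{\eta_0}^{-1}\int E_{\eta_0}g$. The function $-V_{\eta_0}^{-1}E_{\eta_0}(x)e$ represents this derivative, and its coordinates lie in the closed span of the scores. It is thus the efficient influence function (van der Vaart, 1998, Chapter 25). Consistency of the covariance estimate follows from Lemma 2. ∎

## C Proof of Theorem 1(b)

By A4 there is a smooth $g$ with $\int E_{\eta_*}g\ne0$. For small $\varepsilon$, the two hypotheses $\eta_*$ and $\eta_*+\varepsilon n^{-1/2}g$ give the lower bound $cn^{-1/2}$. We may therefore assume that $\rho_n=n^{-\gamma_j}$, with $j\ge2$ and $\gamma_j<1/2$. Then $j(\beta-m)<\beta+p/2$, so $j\le N$. Write $K=K_j$.

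**Step 1: A state at which the order $r_j$ is attained.** Choose an active tuple of total order $r_j$. Choose $x_0\in\Omega_0$ such that $\partial_{\nu_2}\cdots\partial_{\nu_j}E(x_0,\cdot,\cdot)$ is not identically zero. By A3, it is nonzero on a dense set of points $(u,\theta)$.

The map $\eta\mapsto(J^{2m}\eta(x_0),\theta^*_\eta)$ has a surjective derivative at $\eta_*$ along smooth directions. Indeed, polynomials produce every jet. Smooth functions $g$ that vanish near $x_0$ produce every value of $-V_{\eta_*}^{-1}\int E_{\eta_*}g$, because $W_{\eta_*}$ is nonsingular.

Apply the inverse function theorem on a finite-dimensional space of such directions. It yields a smooth $\eta_\circ$ in the interior of $\mathcal F$ such that, with $\theta_\circ=\theta^*_{\eta_\circ}$,
$$
\partial_{\nu_2}\cdots\partial_{\nu_j}E(x_0,J^{2m}\eta_\circ(x_0),\theta_\circ)\ne0.\tag{C.1}
$$

**Step 2: A bump that detects this order.** For smooth $g$ with compact support in $(-1/2,1/2)^p$, put $g^x=g(K(\cdot-x))$. By (2.2), uniformly for $(x,\theta)$ near $(x_0,\theta_\circ)$,
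$$
S^{(i)}(\eta_\circ,\theta)[g^x,\ldots,g^x]=O(K^{r_i-p}),\qquad1\le i\le N,\tag{C.2}
$$
and
$$
S^{(j)}(\eta_\circ,\theta)[g_1^x,\ldots,g_j^x]=K^{r_j-p}\{Q_{x,\theta}(g_1,\ldots,g_j)+O(1/K)\}.\tag{C.3}
$$
Here $Q_{x,\theta}$ consists of the terms of (2.2) of total order $r_j$, with coefficients frozen at $x$ and integrated over $\mathbb R^p$.

The form $Q_{x_0,\theta_\circ}$ is symmetric, being a limit of symmetric forms. It is also nonzero. To see this, for $l\ge2$ take $g_l$ whose jet at the origin has $\nu_l$ as its only nonzero coordinate. By (C.1), the factor multiplying $g_1$ is then nonzero at the origin, so some $g_1$ gives a nonzero integral.

By polarization there is a single $g$ with $Q_{x_0,\theta_\circ}(g,\ldots,g)\ne0$. Some coordinate of $Q_{x,\theta}(g,\ldots,g)$ then has constant sign and is bounded away from zero near $(x_0,\theta_\circ)$.

**Step 3: Two priors that separate the parameter.** Let $\mathcal X$ be the set of points of $x_0+K^{-1}\mathbb Z^p$ in a small fixed ball around $x_0$, so that $|\mathcal X|\asymp K^p$. Define
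$$
\eta_z=\eta_\circ+\varepsilon K^{-\beta}\sum_{x\in\mathcal X}z_xg^x,
$$
where the $z_x$ are independent with law $\pi_+$ or $\pi_-$ from Lemma 4. For small fixed $\varepsilon$, every $\eta_z$ lies in $\mathcal F$. The bumps have disjoint supports, so Taylor's formula gives, uniformly in $z$ and $\theta$,
$$
S(\eta_z,\theta)=S(\eta_\circ,\theta)+\sum_{x\in\mathcal X}\sum_{i=1}^N\frac{(\varepsilon K^{-\beta}z_x)^i}{i!}S^{(i)}(\eta_\circ,\theta)[g^x,\ldots,g^x]+o(n^{-1/2}).
$$
Only the $j$th moments of the two priors differ. By (C.3), for $\theta$ near $\theta_\circ$,
$$
\|\mathbb E_+S(\eta_z,\theta)-\mathbb E_-S(\eta_z,\theta)\|\ge c\,\varepsilon^jK^{r_j-j\beta}=c\,\varepsilon^j\rho_n.\tag{C.4}
$$
By (C.2) and independence, the standard deviation of the double sum under either prior is $\lesssim\max_{i\le N}K^{r_i-i\beta-p/2}$. This is $o(\rho_n)$. For $i\ge2$ use $K\ge R$ and (A.1), and for $i=1$ use $K^{-\beta-p/2}=o(n^{-1/2})$.

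Let $\theta_n$ minimize $\mathbb E_+L(\eta_z,\cdot)$ over $\Theta$. Since $\eta_z\to\eta_\circ$ in $C^m$ uniformly in $z$, both $\theta_n$ and $\theta^*_{\eta_z}$ tend to $\theta_\circ$. In particular, $\theta_n$ is interior and $\mathbb E_+S(\eta_z,\theta_n)=0$.

By (A.3), $\|\theta^*_{\eta_z}-\theta_n\|\asymp\|S(\eta_z,\theta_n)\|$. By Chebyshev's inequality, this distance is $o(\rho_n)$ in probability under $\pi_+$. By (C.4), it exceeds $c\,\varepsilon^j\rho_n$ with probability tending to one under $\pi_-$.

**Step 4: The priors cannot be distinguished.** Given the design, the data in the cell around $x\in\mathcal X$ reduce by sufficiency to one observation from $\mathrm N(\lambda_xz_x,1)$. Here $\lambda_x^2\lesssim\varepsilon^2K^{-2\beta}n_x$, and $n_x$ is the number of design points in the cell.

The condition $\beta\ge p/4$ implies $K^p\le n$, and hence $\mathbb E\,n_x^j\lesssim(n/K^p)^j$. Squared Hellinger distance is subadditive over products. By Lemma 4, its value between the two marginal laws of $\mathcal D_n$ is at most a constant times
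$$
\sum_{x\in\mathcal X}\mathbb E\,\lambda_x^{2j}\lesssim\varepsilon^{2j}K^p(nK^{-2\beta-p})^j=\varepsilon^{2j}.
$$
Fix $\varepsilon$ so small that the total variation distance is at most $1/4$. The two error probabilities of any test then sum to at least $3/4$. Apply this to the test that compares $\|\widetilde\theta-\theta_n\|$ with half the separation found in Step 3. The claim follows. ∎

## D Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Let $A\eta=\sqrt w\,\nabla\eta$, so that $\theta^*_\eta=\min(\|A\eta\|_{L_2}^2,\,p+1)$. Condition on the design. By conjugacy, the image under $A$ of a posterior draw has the form $\xi+M\mathbf y$. Here $M:\mathbb R^n\to L_2$ is linear, and $\xi$ is Gaussian and independent of the responses $\mathbf y$. Hence
$$
A\eta=\Gamma+M(\eta_0(x_i))_{i\le n},\qquad\Gamma=\xi+M\mathbf e.
$$
The Gaussian element $\Gamma$ does not depend on $\eta_0$. The trace $T$ of its covariance is at least $\sigma^2\|M\|_{\mathrm{HS}}^2$.

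Put $\epsilon=cR^{2-2\beta}$. Suppose that at $\eta_0=0$ the error exceeds $\epsilon$ with probability less than $1/10$. Then $\mathbb P(\|\Gamma\|^2\le\epsilon\mid\text{design})\ge3/4$ on a set of designs of probability at least $3/5$. On that set, diagonalizing the covariance gives
$$
\frac3{4\mathrm e}\le\mathbb E\exp(-\|\Gamma\|^2/\epsilon)\le(1+2T/\epsilon)^{-1/2},
$$
so that $\|M\|_{\mathrm{HS}}^2\lesssim\epsilon$.

Now take $\eta_z=\varepsilon R^{-\beta}\sum_xz_xg(R(\cdot-x))$, with independent random signs $z_x$ and a fixed nonzero bump $g$. The sum runs over an order $R^p$ of disjoint cells on which $w$ is bounded below. For small fixed $\varepsilon$, we have $\eta_z\in\mathcal F$ and $\theta^*_{\eta_z}\ge c_1R^{2-2\beta}$.

By Bernstein's inequality, with probability tending to one every cell contains $O(n/R^p)$ design points. The vectors of values of the individual scaled bumps at the design points are then orthogonal and have bounded length. Therefore
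$$
\mathbb E_z\|M(\eta_z(x_i))_i\|^2\lesssim\|M\|_{\mathrm{HS}}^2\lesssim\epsilon.
$$
By Markov's inequality and the conditional independence of $z$ and $\Gamma$, we have $\|A\eta\|^2\le C\epsilon$ with probability at least $\{3/5-o(1)\}\cdot\frac34\cdot\frac12>1/5$. The constant $C$ depends on neither the prior nor $c$. If $(C+1)c<c_1$, then for some $z$ the error at $\eta_z$ exceeds $\epsilon$ with probability at least $1/5$. ∎

**Proof of Proposition 1.** Integration by parts gives
$$
b_\eta=\Big[\big(\tfrac12(\eta')^2,\ \eta\eta',\ \eta^3\eta'\big)^{\mathrm T}\Big]_0^1-\int_0^1\big(0,\ (\eta')^2,\ 3\eta^2(\eta')^2\big)^{\mathrm T}-\int_0^1v_\eta f.
$$
For the upper bound, estimate $\eta(x)$ and $\eta'(x)$ as in Section 2.2, with a kernel supported in $[-1,0]$ for $x\le1/2$ and in $[0,1]$ otherwise. The proof of Lemma 2 shows that all $\|\cdot\|_s$ norms of the errors are $O(R^{1-\beta})$, uniformly on $[0,1]$. Substitution into $G_\eta$ and the display above gives the rate $R^{1-\beta}$.

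For the lower bound, add $\varepsilon R^{-\beta}g(R(x-1))$ to $\eta_*$, where $g\in C_c^\infty(\mathbb R)$, $g(0)=0$ and $g'(0)=1$. The boundary term changes by $\varepsilon R^{1-\beta}v_{\eta_*}(1)+O(R^{2-2\beta})$. All the integrals, including $G_\eta$, change by $O(R^{-\beta})$. The parameter thus moves by an amount of order $R^{1-\beta}$, while the Kullback–Leibler divergence between the two laws of the data is $O(\varepsilon^2)$. The two-point bound completes the proof. ∎
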